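# Failure of the tail relation for critical inverse participation ratios in a solvable hierarchical Anderson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirlin and Evers predicted that a critical inverse participation ratio (IPR) $P_q$ has a scale-invariant distribution with a power-law tail, whose index solves $x_q\tau(q)=\tilde\tau(qx_q)$. We test this in a hierarchical Anderson model with imaginary hopping decaying as $d^{-\sigma}$, $0<\sigma<1$. The potential is i.i.d., with a continuous positive density and at most Cauchy tails. At every energy and hopping strength we determine $\tau$ and $\tilde\tau$ for $q>1$. Below the freezing index, the normalized IPR converges to a nondegenerate law that depends only on $\sigma$ and $q$. This law has a power-law tail only above a threshold $q_*>1/\sigma$. Deleting the shortest bonds, or adding independent site amplitudes, changes $\tilde\tau$ but leaves the law unchanged below the new freezing index. The tail relation can then have a root which is not the tail index. For $q=2$ and $\sigma<0.599$, that root can be any number greater than one, although all moments of the limit law are finite.

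## I. INTRODUCTION

Eigenfunctions at an Anderson critical point are multifractal [1,2]. For a normalized eigenfunction on $N$ sites, the inverse participation ratios $P_q=\sum_j|\psi(j)|^{2q}$ decay with exponents that are nonlinear in $q$. Typical and averaged values define two sets of exponents,

$$P_q^{\rm typ}\sim N^{-\tau(q)},\qquad \langle P_q\rangle\sim N^{-\tilde\tau(q)}.\tag{1}$$

They coincide up to a value of $q$ which we call the freezing index.

We first recall what is known about the distribution of $P_q$. Fyodorov and Mirlin [3] conjectured that $P_q/P_q^{\rm typ}$ has a limit law. Mirlin and Evers [4] studied this law for critical power-law random banded matrices (PRBM), by the $\sigma$-model, a resonance renormalization group and simulations. They reached three conclusions. The law is scale-invariant and independent of microscopic details. Its density has a tail $z^{-1-x_q}$. The index of the tail obeys

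$$x_q\,\tau(q)=\tilde\tau(qx_q),\tag{2}$$

where below the freezing index one takes the root $x_q>1$. They derived Eq. (2) at small bandwidth and for integer $x_q$, and expected it to hold in general.

Monthus and Garel [5] recovered Eq. (2) for random cascades and argued that it extends to other random critical points. IPR tails have also been studied in $2+\epsilon$ dimensions [6] and numerically [7]. Recent rigorous work treats localization lengths of PRBM and eigenvector amplitudes in the Rosenzweig–Porter model [8]. We know of no published proof of a limit law for the IPR of multifractal eigenfunctions of an Anderson Hamiltonian.

Here we construct Hamiltonians for which the first conclusion of Ref. [4] can be proved below the freezing index, while the other two can fail. Thus neither the power-law tail nor Eq. (2) extends to all critical ensembles. We make no claim about their validity for the PRBM ensemble itself.

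Let $N$ be a power of two. For distinct sites $j,k\in\{0,\dots,N-1\}$, let $d(j,k)$ be half the length of the smallest dyadic interval containing both. The Hamiltonian is

$$H_{jj}=V_j,\qquad H_{jk}=ib\,a_ja_k\,\frac{{\rm sgn}(k-j)}{d(j,k)^{\sigma}},\qquad b>0,\quad 0<\sigma<1.\tag{3}$$

The $V_j$ are independent, with a continuous, strictly positive density $\nu(V)\le C/(1+V^2)$. Gaussian and Cauchy potentials are included. We consider three ensembles and attach a number $\bar q$ to each.

- **Ensemble $\mathsf A$:** all $a_j=1$. Here $\bar q=\infty$.
- **Ensemble $\mathsf B$:** ensemble $\mathsf A$ with the $N/2$ shortest bonds, $d(j,k)=1$, deleted. Here $\bar q=3/2$.
- **Ensemble $\mathsf C_\mu$, $\mu>1$:** the $a_j$ are positive and independent of $V$, and the $a_j^2$ are i.i.d. with density $\mu\eta^{\mu-1}$ on $(0,1]$. Here $\bar q=1+\mu$.

The hierarchical Anderson model with real hopping and summable power-law decay is always localized [9]. Monthus and Garel [10] found multifractality numerically for $1/d$ hopping of alternating sign. Ensemble $\mathsf A$ is a hierarchical counterpart of the complex power-law chain of Pain *et al.* [11], where breaking time reversal causes delocalization. At $\sigma=0$ it becomes a Russian doll model [12].

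Our proofs reduce the eigenfunctions exactly to a Markov multiplicative cascade. Scattering recursions and cascade descriptions are familiar for Anderson models on trees [13]. We use Lloyd's invariance of Cauchy laws [14] and hyperbolic contraction, as in Ref. [15]. The cascade estimates adapt classical methods for independent weights [16,17]. In that setting it is well known that small bounded weights give finite moments of all orders.

The article is organized as follows. Section II states the results and derives the exponents and the limit laws. Section III treats the tails and compares them with Eq. (2). Section IV contains the conclusions.

## II. FRACTAL EXPONENTS AND THE LIMITING IPR DISTRIBUTION

### A. Summary of the results

Fix $\sigma$, $b$, $\nu$ and an arbitrary energy $E$. All statements concern an eigenfunction at energy $E$:

$$\langle F\rangle=\frac{\mathbb E\sum_k\delta(E-E_k)F(\psi_k)}{\mathbb E\sum_k\delta(E-E_k)}.\tag{4}$$

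Equation (20) below gives a version of this law for every $E$. Positive constants $c,C$ may depend on all fixed parameters, but not on $N$.

Put

$$\theta=2^{-\sigma},\qquad \gamma=\sqrt{2\theta-1},\qquad s=\frac{1-\gamma}{1+\gamma}.\tag{5}$$

On the circle $\mathbb R/2\pi\mathbb Z$ define a diffeomorphism $h$, a weight $g$ and a probability density $p_*$ by

$$\tan\frac{h(\varphi)}2=\theta\tan\frac\varphi2,\quad g(\varphi)=\theta\cos^2\frac\varphi2+\frac1\theta\sin^2\frac\varphi2,\quad p_*(\varphi)=\frac{(1-s^2)/2\pi}{1-2s\cos\varphi+s^2}.\tag{6}$$

Note that $(h^{-1})'=1/g$. Writing $*$ for convolution, set

$$(T_q\ell)(\varphi)=g(\varphi)^{q-1}(p_**\ell)(h^{-1}\varphi),\qquad \tau_0(q)=q-1-\log_2\lambda(q),\tag{7}$$

where $\lambda(q)$ is the leading eigenvalue of $T_q$.

**Proposition.**

(a) *The function $\tau_0$ is analytic, increasing and strictly concave, with $\tau_0(0)=-1$, $\tau_0(1)=0$ and*

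$$\tau_0(q)=(1-\sigma)q+\tfrac12\log_2q+O(1),\qquad q\to\infty.\tag{8}$$

*For $q>0$, the ratio $\tau_0(q)/q$ increases up to a point $q_c<\infty$ and then decreases to $1-\sigma$. It equals $1-\sigma$ at a single point $q_*$, and $1/\sigma<q_*<q_c$.*

(b) *The number $\lambda(2)$ is the larger root of*

$$\lambda^2-\tfrac12(\theta+\theta^{-1})(1+s)\lambda+s=0.\tag{9}$$

*One has $q_*>2$ exactly when $\sigma<\sigma_*=0.599\ldots$*

(c) *As $\sigma\uparrow1$, for fixed $q>3/2$,*

$$\tau_0(q)=\frac{\gamma}{\ln2}\,\tilde T(q)+o(\gamma),\qquad \tilde T(q)=\frac2{\sqrt\pi}\frac{\Gamma(q-1/2)}{\Gamma(q-1)}.\tag{10}$$

The function $\tilde T$ is the one found in Ref. [4] for PRBM of small bandwidth. The present family therefore reaches the same strong-multifractality spectrum.

Let $q_f=\min(q_c,\bar q)$.

**Theorem 1 (exponents).** *In each ensemble and for every $q>1$, one has $\langle P_q\rangle=N^{-\tilde\tau(q)+o(1)}$, and $\ln P_q/\ln N\to-\tau(q)$ in probability. Here*

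$$\tilde\tau(q)=\tau_0(\min(q,\bar q)),\qquad \tau(q)=\begin{cases}\tau_0(q),&q\le q_f,\\ q\,\tau_0(q_f)/q_f,&q\ge q_f.\end{cases}\tag{11}$$

**Theorem 2 (scale invariance).**

(a) *For $1<q<q_f$, the variable $N^{\tau(q)}P_q$ converges in law to a positive constant times a variable $z_q$. The law of $z_q$ is nondegenerate and depends only on $\sigma$ and $q$. In particular, it is the same in all three ensembles.*

(b) *If $\bar q<q_c$ and $q>\bar q$, then $N^{\tau(q)}P_q$ converges in law to a positive variable $z$ with ${\rm Prob}(z>t)\sim Ct^{-\bar q/q}$.*

For $1\le q\le q_*$ put $x_q^0=\infty$. For $q_*<q<q_c$, let $x_q^0$ be the unique root $x>1$ of $x\tau_0(q)=\tau_0(qx)$. In both cases $\tau_0(qx)>x\tau_0(q)$ for $1<x<x_q^0$.

**Theorem 3 (tail).** *For $1<q<q_c$,*

$$\lim_{t\to\infty}\frac{-\ln{\rm Prob}(z_q>t)}{\ln t}=x_q^0.\tag{12}$$

*For $1<q<q_*$, moreover, ${\rm Prob}(z_q>t)\le C\exp(-t^{c})$.*

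**Corollary.** *Let $1<q<q_f$.*

(a) *In ensemble $\mathsf A$, Eq. (2) gives the correct index if $q>q_*$. If $q\le q_*$, it has no root greater than one and the limit law has no power-law tail.*

(b) *In ensembles $\mathsf B$ and $\mathsf C_\mu$, Eq. (2) always has a unique root greater than one,*

$$x_q^{\rm ME}=\min\{x_q^0,\ \tau_0(\bar q)/\tau_0(q)\}.\tag{13}$$

*It differs from the tail index exactly when $qx_q^0>\bar q$.*

(c) *Let $\sigma<\sigma_*$ and $q=2$. All the ensembles $\mathsf C_\mu$ have the same limit law, whose moments are all finite. As $\mu$ runs over $(1,\infty)$, the root $x_2^{\rm ME}$ takes every value in $(1,\infty)$.*

### B. Exact recursion for the eigenfunctions

A *cell* is a site in $\mathsf A$ and $\mathsf C_\mu$, and a pair $\{2j,2j+1\}$ in $\mathsf B$. There is no hopping inside a cell. Dyadic unions of cells, called *blocks*, form a binary tree. A block $v$ of height $r$ contains $2^r$ cells. The root has height $n$, so that $N=2^n$ or $2^{n+1}$, and the depth of $v$ is $|v|=n-r$. Sibling blocks of height $r$ are coupled with strength $b_r=b_0\theta^r$. Here $b_0=b\theta$ in $\mathsf B$ and $b_0=b$ otherwise.

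Let $H_v$ and $a_v$ be the restrictions of $H$ and $(a_j)$ to $v$. Define

$$u_v=(H_v-E)^{-1}a_v,\quad y_v=b_r\langle a_v,u_v\rangle=\tan\frac{\varphi_v}2,\quad w_v(j)=\frac{2b_r|u_v(j)|^2}{1+y_v^2}.\tag{14}$$

Then $\partial_E\varphi_v=\sum_jw_v(j)$. If $v$ has left and right halves $1$ and $2$, substitution into $(H_v-E)u_v=a_v$ gives

$$u_v=\frac{\big((1-iy_2)u_1,\ (1+iy_1)u_2\big)}{1-y_1y_2},\qquad y_v=\theta\,\frac{y_1+y_2}{1-y_1y_2}.$$

It follows that

$$\varphi_v=h(\varphi_1+\varphi_2),\qquad w_v(j)=g(\varphi_v)\,w_i(j)\quad\text{for $j$ in half }i.\tag{15}$$

These identities extend by continuity to all real $E$.

Almost surely the $V_j$ are distinct. As $E$ runs over $\mathbb R$, the phase of a cell then increases from $0$ to $2\pi$ times its number of sites. By Eq. (15) the same holds for every block. Hence $y_{\rm root}$ has $N$ distinct poles, located where $\varphi_{\rm root}=\pi$ modulo $2\pi$. These poles exhaust the spectrum of $H$. At each of them the direction of $u_{\rm root}$ tends to that of the eigenfunction, so $|\psi(j)|^2\propto w_{\rm root}(j)$.

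Let $X_v$ be the product of $g(\varphi_{v'})/2$ over the proper ancestors $v'$ of $v$. Since $\theta\le g\le1/\theta$,

$$(\theta/2)^{|v|}\le X_v\le2^{-(1-\sigma)|v|}.\tag{16}$$

For a cell put $L_q(v)=\sum_{j\in v}w_v(j)^q$. At an eigenvalue we have

$$P_q=\frac{Z_q}{Z_1^{\,q}},\qquad Z_q=\sum_{\text{cells }v}X_v^qL_q(v).\tag{17}$$

Also $\partial_E\varphi_{\rm root}=2^nZ_1$ at every energy.

The ensembles differ only through their cells. Let $p_r$ be the density of the phase of a block of height $r$ at the fixed energy $E$.

**Lemma 1.** *The density $p_0$ is bounded and almost everywhere positive. Let $q\ge1$. In $\mathsf A$, the variable $L_q$ is bounded. In $\mathsf B$ and $\mathsf C_\mu$, the quantity $t^{\bar q/q}\,\mathbb P(L_q>t\mid\varphi)$ is bounded uniformly in $t$ and $\varphi$, and has a positive limit as $t\to\infty$ for almost every $\varphi$. In particular, $\mathbb EL_q^x<\infty$ whenever $qx<\bar q$.*

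*Proof.* For a single site put $\eta=a^2$ and $\varsigma=|\sin(\varphi/2)|$. Then $V=E+b\eta\cot(\varphi/2)$ and $w=2\varsigma^2/(b\eta)$. Given $\eta$, the phase has density $\nu(V)/w\le C/\eta$. This settles $\mathsf A$. It also bounds $p_0$ in $\mathsf C_\mu$, since $\mu>1$.

In $\mathsf C_\mu$, integrating over $\eta\le\varsigma$ gives $p_0\ge c\varsigma^{\mu-1}$. The event $w>t$ is $\eta<2\varsigma^2/(bt)$, and it forces $|V-E|\le1/t$. Thus, uniformly in $\varphi$,

$$p_0(\varphi)\,\mathbb P(w>t\mid\varphi)=(\nu(E)+o(1))\,\frac{\mu}{\mu+1}\Big(\frac{2\varsigma^2}{b}\Big)^{\mu}t^{-1-\mu}.$$

This proves the claim for $\mathsf C_\mu$.

In $\mathsf B$ put $\xi_j=1/(V_j-E)$ and $m=\xi_1+\xi_2$. Then $y=b_0m$ and $w(j)=2b_0\xi_j^2/(1+y^2)$. The density $\tilde\nu$ of $\xi_j$ is almost everywhere positive, at most $C/(1+\xi^2)$, and asymptotic to $\nu(E)/\xi^2$. Hence $\tilde\nu*\tilde\nu$ is comparable to $1/(1+m^2)$, and $p_0$ is bounded above and below.

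The event $L_q>t$ reads $(|\xi_1|^{2q}+|\xi_2|^{2q})/2>R^{2q}$, where

$$R=(t/2)^{1/(2q)}\big[(1+y^2)/(2b_0)\big]^{1/2}.$$

For $t$ above a constant we have $R\ge2|m|$. The event then forces $|\xi_1|\ge R/2$ and $|\xi_2|\ge|\xi_1|/2$. The integral of $\tilde\nu(\xi_1)\tilde\nu(m-\xi_1)$ over it is therefore at most $CR^{-3}$. At fixed $m$ it is asymptotic to $\frac23\nu(E)^2R^{-3}$. Division by $(\tilde\nu*\tilde\nu)(m)$ completes the proof. ∎

By Eq. (15),

$$p_{r+1}=g^{-1}\,(p_r*p_r)\circ h^{-1}.\tag{18}$$

Thus $p_r$ is continuous and strictly positive for $r\ge1$.

Let $\mathbb P^n_\varphi$ be the law of the disorder conditioned on $\varphi_{\rm root}=\varphi$. It is defined for every $\varphi$ by a branching Markov chain. A block of height $r+1$ and phase $\varphi$ gives its halves the phases $\xi$ and $h^{-1}\varphi-\xi$, where $\xi$ has density proportional to $p_r(\xi)p_r(h^{-1}\varphi-\xi)$. Given these phases, the halves are independent.

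For a function $F\ge0$ of the disorder and the energy, the Kac–Rice formula reads

$$\mathbb E\sum_{E:\ \varphi_{\rm root}(E)=\varphi}F=\int dE\ p_n(\varphi)\,\mathbb E^n_\varphi[2^nZ_1F].\tag{19}$$

For almost every $\varphi$ this is a change of variables. To obtain it at $\varphi=\pi$, it suffices to let $Z_1F$ be a product of continuous, compactly supported functions of $E$ and of the disorder in each half. Both sides are then continuous at $\varphi=\pi$. On the left, the roots move continuously and $Z_1$ is bounded below on the support. On the right, the integrand is $1/g(\varphi)$ times a convolution of bounded functions evaluated at $h^{-1}\varphi$, with bounds locally uniform in $E$.

Hence Eq. (4) takes the form

$$\langle F\rangle=\mathbb E^n_\pi[Z_1F]\,/\,\mathbb E^n_\pi[Z_1].\tag{20}$$

### C. Fixed point and transfer operator

**Lemma 2.** $\|p_r-p_*\|_\infty\le Ce^{-cr}$.

*Proof.* On $e^{i\varphi}$ the map $h$ acts as the disc automorphism $h(\zeta)=(\zeta+\kappa)/(1+\kappa\zeta)$, with $\kappa=(1-\theta)/(1+\theta)$. Let $\Pi_\zeta$ be harmonic measure seen from $\zeta$, a point mass if $|\zeta|=1$. Its $k$th moment is $\zeta^k$. Hence independent inputs with laws $\Pi_{\zeta_1},\Pi_{\zeta_2}$ in Eq. (15) give an output with law $\Pi_{h(\zeta_1\zeta_2)}$. Since $h(s^2)=s$, the density $p_*$ of $\Pi_s$ is a fixed point of Eq. (18).

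As $p_1\ge c$, the law at height one is $\mathbb E\Pi_\zeta$ for a random $\zeta$ which equals $0$ with positive probability. Attach independent copies of $\zeta$ to the blocks of height one, and put $\zeta_v=h(\zeta_1\zeta_2)$ above them. At every height the phase then has law $\mathbb E\Pi_{\zeta_v}$. Let $\varrho=(1-|\zeta|)/(1+|\zeta|)$. From $|h(\zeta)|\le h(|\zeta|)$ we get

$$\varrho_v\ge\theta\,\frac{\varrho_1+\varrho_2}{1+\varrho_1\varrho_2}.$$

The right side is nondecreasing in both variables. It vanishes only if both do, so $\mathbb P(\varrho_v=0)\to0$ as the height grows.

Fix $\theta'\in(1/2,\theta)$ and $k$ with $\theta'+\dots+\theta'^k\ge1$. Call $v$ *good* if $\varrho_v\ge\delta$, and let $\epsilon_r$ be the probability that a block of height $r$ is not good. Choose $r_0$, and then $\delta>0$, so that $\epsilon_{r_0}\le4^{-k}/2$ and $\theta/(1+\delta^2)\ge\theta'$. Then

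$$\varrho_v\ge\theta'\,[\min(\varrho_1,\delta)+\min(\varrho_2,\delta)].$$

Two good children have a good parent. By the choice of $k$, a block is also good if at most one of its $2^k$ descendants $k$ levels down is not good. Thus $\epsilon_{r+1}\le2\epsilon_r$ and $\epsilon_{r+k}\le4^k\epsilon_r^2$. It follows that $\epsilon_r$ decays doubly exponentially.

Good blocks have $|\zeta|\le R=(1-\delta)/(1+\delta)$. Here $s<R$ and $R'=h(R^2)<R$. The map $(\zeta_1,\zeta_2)\mapsto h(\zeta_1\zeta_2)$ sends the bidisc of radius $R$ into the disc of radius $R'$. By the Schwarz–Pick lemma, it contracts the hyperbolic metric of $\{|\zeta|<R\}$ by the factor $R'/R$, with the maximum metric on the bidisc.

Consequently $|\zeta_v-s|\le Ce^{-cr}$ for a block of height $r$ whose descendants at height $\lceil r/2\rceil$ are all good. This gives $\|p_r-p_*\|_1\le Ce^{-cr}$. Finally, Eq. (18) implies

$$\|p_{r+1}-p_*\|_\infty\le\theta^{-1}\|p_r-p_*\|_1\big(\|p_r-p_*\|_\infty+2\|p_*\|_\infty\big),$$

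which yields the uniform bound. ∎

The kernel of $T_q$ is continuous and strictly positive. By Jentzsch's theorem [18], $\lambda(q)$ is a simple isolated eigenvalue equal to the spectral radius. It has a positive continuous eigenfunction $e_q$ and a positive left eigenmeasure. For continuous $\ell$, the functions $\lambda(q)^{-r}T_q^r\ell$ converge uniformly to a multiple of $e_q$. Put $f_q=e_q/p_*$, normalized by $f_q(\pi)=1$.

*Proof of the Proposition.* (a) A simple isolated eigenvalue of an analytic family is analytic. The function $T_q^r1$ is an average of $(q-1)$th powers, so $\ln\lambda$ is convex by Hölder's inequality. The identities $T_0p_*=p_*$ and $T_11=1$ give the two stated values.

Since $p_*$ is bounded above and below, integrating $T_qe_q=\lambda e_q$ shows that $\lambda(q)$ is comparable to $\int g^{q-1}$, uniformly in $q$. By Laplace's method this integral is comparable to $\theta^{-q}q^{-1/2}$ for large $q$. This proves Eq. (8).

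Thus $\tau_0$ is not affine. It is therefore strictly concave, with $\tau_0'>1-\sigma$. The function $q\tau_0'-\tau_0$ decreases strictly for $q>0$ and is positive at $q=1$. By Eq. (8), $\tau_0(q)/q$ approaches $1-\sigma$ from above. This gives $q_c$ and $q_*$. Strict concavity gives $\tau_0(q)<q-1$ for $q>1$, whence $q_*>1/\sigma$.

(b) With $\theta_\pm=(\theta^{-1}\pm\theta)/2$, one has

$$T_21=\theta_+-\theta_-\cos\varphi,\qquad T_2\cos=s(\theta_+\cos\varphi-\theta_-).$$

The span of $1$ and $\cos$ is invariant and contains $\lim\lambda^{-r}T_2^r1$. This gives Eq. (9).

The inequality $q_*>2$ means $\lambda(2)>1/(2\theta^2)$. The smaller root of Eq. (9) is below $s$, and $s<1/(2\theta^2)$. So the condition is that the polynomial be negative at $1/(2\theta^2)$. Using $2\theta=1+\gamma^2$, this becomes

$$(1+\gamma^2)^3\Big(1+\frac{\gamma^2}{1-\gamma}\Big)>4.$$

The left side increases with $\gamma$. Equality holds at $\gamma=0.5659\ldots$, that is, at $\sigma=0.599\ldots$

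(c) As $\gamma\to0$, Eq. (9) gives $\tau_0(2)\to0$. By monotonicity and concavity, $\tau_0(q)\to0$ for every $q>1$. Let $\mathfrak m$ be the left eigenmeasure of total mass one. Then $\mathfrak m(g^{q-1})=\lambda(q)\to2^{q-1}$. The limit of $g$ attains its maximum $2$ only at $\pi$, so $\mathfrak m\to\delta_\pi$.

The function $\ell=|\sin(\varphi/2)|^{2q-2}$ satisfies $(\theta g)^{q-1}\ell\circ h^{-1}=\ell$. Applying $\mathfrak m$ to $T_q\ell$ gives

$$\big(\theta^{q-1}\lambda(q)-1\big)\,\mathfrak m(\ell)=\mathfrak m\big[(\theta g)^{q-1}(p_**\ell-\ell)\circ h^{-1}\big].$$

Under $p_*$, the variable $\tan(\varphi/2)$ is Cauchy with width $\gamma$. For $q>3/2$, the derivative of $\ell$ is Hölder continuous. Hence $(p_**\ell-\ell)/\gamma$ converges uniformly to a continuous function, whose value at $\pi$ is

$$\frac1\pi\int_{-\infty}^\infty\frac{(1+y^2)^{1-q}-1}{y^2}\,dy=-\tilde T(q).$$

Thus $\theta^{q-1}\lambda(q)=1-\gamma\tilde T(q)+o(\gamma)$. Since $2\theta=1+\gamma^2$, Eq. (10) follows. ∎

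### D. Limit law below the freezing index

Let $\mathbb P^*_\varphi$ be the branching chain on the infinite tree, with $p_*$ in place of every $p_r$. Let $\mathcal F_k$ be generated by the phases down to depth $k$. By Lemma 2, $\mathbb P^n_\varphi\to\mathbb P^*_\varphi$ in total variation on each $\mathcal F_k$.

For a function $L\ge0$ of the disorder in one cell, set

$$Y_v=2^{|v|\tau_0(q)}X_v^q,\qquad \hat Z_q[L]=\sum_{\text{cells }v}Y_vL(v).\tag{21}$$

Thus $\hat Z_q[L_q]=2^{n\tau_0(q)}Z_q$ and $\hat Z_1[L_1]=Z_1$.

**Lemma 3.** *Suppose $\mathbb EL<\infty$. The mean $\mathbb E^n_\varphi\hat Z_q[L]$ is at most $C\,\mathbb EL$ for $n\ge1$, and at least $c\,\mathbb EL$ for $n\ge2$. It converges uniformly to $c_q[L]f_q(\varphi)$, where $c_q[L]$ is linear in $\mathbb E[L\mid\varphi]$. Under $\mathbb P^n_\varphi$ with $k\le n$, and under $\mathbb P^*_\varphi$, for each $x>0$,*

$$\mathbb E\sum_{|v|=k}Y_v^x\le C\,2^{-k[\tau_0(qx)-x\tau_0(q)]}.\tag{22}$$

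*Proof.* Put $\ell_r(\varphi)=p_r(\varphi)\,\mathbb E^r_\varphi\hat Z_q[L]$. Splitting a block into its halves gives

$$\ell_{r+1}=\lambda(q)^{-1}g^{q-1}\,(p_r*\ell_r)\circ h^{-1}.$$

Since $p_0$ is bounded, $\ell_1\le C\,\mathbb EL$. Since $p_1$ is bounded below, $\ell_2\ge c\,\mathbb EL$.

For $r\ge1$, the kernel of this recursion differs from that of $T_q/\lambda(q)$ by a factor between $e^{-\delta_r}$ and $e^{\delta_r}$. By Lemma 2, $\sum\delta_r<\infty$. Comparison with $e_q$ gives the bounds. Starting the comparison at an arbitrarily large height gives the convergence. The upper bound, started at height $n-k$ and applied with exponent $qx$, gives Eq. (22). ∎

Under $\mathbb P^*_\varphi$, the eigenvalue equation makes

$$M_k(q)=\sum_{|v|=k}Y_vf_q(\varphi_v)\tag{23}$$

a positive martingale. Denote its limit by $W_q$.

**Lemma 4.** *Let $1\le q<q_c$, $1<x<x_q^0$ and $0<\mathbb EL^x<\infty$.*

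(a) *The moments $\mathbb E^n_\varphi\hat Z_q[L]^x$ and $\mathbb E^*_\varphi M_k(q)^x$ are bounded uniformly in $n\ge1$, $k$ and $\varphi$.*

(b) *Under $\mathbb P^n_\varphi$, the variable $\hat Z_q[L]$ converges in law to $c_q[L]W_q$. The convergence is joint for finitely many such pairs $(q,L)$.*

(c) *There is $\delta>0$ such that, for all $\varphi$ and $k\le n-2$,*

$$\mathbb P^n_\varphi\big(\hat Z_q[L]\le\delta^{k+1}\big)\le(1-\delta)^{2^k}.\tag{24}$$

*Consequently $\mathbb P^*_\varphi(W_q<\epsilon)\le C\exp(-\epsilon^{-c})$ for $0<\epsilon<1$.*

*Proof.* (a) We follow Kahane and Peyrière [16]. With $x'=\max(x-1,x/2)$, nonnegative numbers satisfy

$$(A+B)^x\le A^x+B^x+C\big(A^{x'}B^{x-x'}+A^{x-x'}B^{x'}\big).$$

Moments of order at most one are bounded by Lemma 3. By induction on $\lceil x\rceil$, we may therefore assume that those of orders $x'$ and $x-x'$ are bounded.

Apply the inequality at each block, down to height one. The halves of a block $v$ are independent given their phases. So the cross terms at $v$ have conditional mean at most $CY_v^x$. The same bound holds for the terms at height one, since $p_0$ is bounded, $p_1\ge c$ and $\mathbb EL^x<\infty$. Summing with Eq. (22) gives a convergent geometric series. The proof for $M_k(q)$ is identical.

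(b) We may take $x\le2$. Given $\mathcal F_k$ with $k<n$, the contributions of the blocks of depth $k$ are independent. Independent centred variables satisfy $\mathbb E|\sum\xi_i|^x\le2\sum\mathbb E|\xi_i|^x$ [19]. Hence

$$\mathbb E^n_\varphi\big|\hat Z_q[L]-\mathbb E^n_\varphi(\hat Z_q[L]\mid\mathcal F_k)\big|^x\le C\,2^{-k[\tau_0(qx)-x\tau_0(q)]}.$$

At fixed $k$, Lemmas 2 and 3 show that the conditional means converge jointly in law to $c_q[L]M_k(q)$. Now let $k\to\infty$.

(c) Lemma 3, part (a) and the Paley–Zygmund inequality give $\mathbb P^r_\varphi(\hat Z_q[L]>\delta)\ge\delta$ for all $r\ge2$ and some $\delta>0$. Decrease $\delta$ so that $Y_v\ge\delta^{|v|}$, using Eq. (16). Conditional independence of the $2^k$ blocks of depth $k$ gives Eq. (24). The last statement follows from (b). ∎

*Proof of Theorem 2(a).* For $q<q_f$, Lemma 1 allows us to apply Lemma 4 to $L_q$ and $L_1$. The variables $Z_1$ are uniformly integrable, and $W_1>0$ almost surely. By Eqs. (17) and (20), $N^{\tau_0(q)}P_q$ converges in law to a constant multiple of

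$$z_q=W_q/W_1^{\,q}\qquad\text{under}\qquad \mathbb Q=W_1\,\mathbb P^*_\pi.\tag{25}$$

This law involves only $\sigma$ and $q$.

It remains to show nondegeneracy. We have $f_1\propto1+s^2-2s\cos\varphi$. Under $\mathbb P^*_\varphi$, the variable $M_1(1)$ is therefore a nonconstant affine function of $\cos\xi+\cos(h^{-1}\varphi-\xi)$. So $M_1(1)$, and with it $W_1$, is nonconstant unless $\varphi=\pi$.

Suppose that $z_q$ were constant. Condition on the phases of the two halves, which almost surely differ from $\pi$. Then $(W_1^{(1)}+W_1^{(2)})^q$ would be proportional to $W_q^{(1)}+W_q^{(2)}$. Its mixed difference over two independent copies of each half would vanish. This is impossible, since both $W_1^{(i)}$ are nonconstant and $\partial_A\partial_B(A+B)^q>0$. ∎

### E. Limit law for $q>\bar q$

*Proof of Theorem 2(b).* Put $\beta=\bar q/q<1$ and $\omega(t,\varphi)=\mathbb E[1-e^{-tL_q}\mid\varphi]$. By Lemma 1, $t^{-\beta}\omega(t,\varphi)$ is bounded. As $t\to0$, it converges almost everywhere to a positive function $\omega_0(\varphi)$.

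Use the weights $Y_v$ of Eq. (21) with exponent $\bar q$, and take $\tau(q)$ from Eq. (11). Given all phases, the cells are independent, so

$$\mathbb E^n_\pi\big[\exp(-t\,2^{n\tau(q)}Z_q)\,\big|\,\text{phases}\big]=\prod_{\text{cells }v}\big[1-\omega(tY_v^{1/\beta},\varphi_v)\big].$$

Since $\bar q<q_c$, Eq. (22) with $x$ slightly above one gives $\max_vY_v\to0$ in probability.

Let $\omega_\epsilon^-$ and $\omega_\epsilon^+$ be the infimum and supremum of $t^{-\beta}\omega$ over $t\le\epsilon$. With probability tending to one, minus the logarithm of the product lies between

$$t^\beta\hat Z_{\bar q}[\omega^-_\epsilon]\qquad\text{and}\qquad(1+o(1))\,t^\beta\hat Z_{\bar q}[\omega_\epsilon^+].$$

Lemma 4(b) applies to these bounded functions. By Lemma 3 and dominated convergence, $c_{\bar q}[\omega^\pm_\epsilon]\to c_{\bar q}[\omega_0]>0$ as $\epsilon\to0$. Thus the product converges in law to $\exp(-Ct^\beta W_{\bar q})$.

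Lemma 4(b), applied to $L_1$ and $\mathbb E[L_1\mid\varphi]$, also shows that $Z_1$ minus its conditional mean given the phases tends to zero in probability. Hence $(Z_1,2^{n\tau(q)}Z_q)$ converges jointly, up to positive constants, to $(W_1,\,S_\beta W_{\bar q}^{1/\beta})$. Here $S_\beta$ is an independent positive $\beta$-stable variable.

Under the law (20), the limit of $N^{\tau(q)}P_q$ is therefore a multiple of

$$S_\beta\,W_{\bar q}^{1/\beta}/W_1^{\,q}\qquad\text{under }\mathbb Q.\tag{26}$$

The function $t^\beta\,{\rm Prob}(S_\beta>t)$ is bounded and has a positive limit. Also $\mathbb E^*_\pi[W_{\bar q}W_1^{1-\bar q}]<\infty$, by Hölder's inequality and Lemma 4. Dominated convergence gives the stated tail. ∎

### F. Averaged and typical exponents

*Proof of Theorem 1.* By Lemma 3, $\langle P_q\rangle$ is comparable to $\mathbb E^n_\pi[Z_qZ_1^{1-q}]$.

For the upper bound take $1<q'\le q$ with $q'<\bar q$, so that $P_q\le P_{q'}\le1$. For $0<\epsilon<1$,

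$$\mathbb E^n_\pi[Z_1P_q]\le\epsilon^{1-q'}\,\mathbb E^n_\pi Z_{q'}+\mathbb P^n_\pi(Z_1\le\epsilon).$$

Choose $\epsilon=\delta^{k+1}$ with $k=\lfloor\sqrt n\rfloor$ in Eq. (24). This gives $\langle P_q\rangle\le N^{-\tau_0(q')+o(1)}$. Let $q'\uparrow\min(q,\bar q)$.

For the lower bound fix a block $v$ of height one, and let $m_v$ be its contribution to $Z_1$. It has at most four sites, so it contributes at least $4^{1-q}m_v^q$ to $Z_q$. Condition on the disorder in $v$, and on the phases of the blocks on the path to $v$ and of their siblings. By Lemma 3 and Eq. (16), $Z_1-m_v$ has conditional mean at most $C\sum_k2^{-(1-\sigma)k}$. It is thus below a fixed constant $K$ with conditional probability at least $1/2$. Summing over $v$ gives

$$\langle P_q\rangle\ge c\,\mathbb E^n_\pi\sum_{v}\frac{m_v^q}{(K+m_v)^{q-1}}\ge c'\,\mathbb E^n_\pi\sum_{\text{cells }v}\min\{X_vL_1(v),1\}^q.\tag{27}$$

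Since $X_v\le1$, the last summand is at least $X_v^q\min(L_1,1)^q$. Lemma 3 gives $\langle P_q\rangle\ge cN^{-\tau_0(q)}$.

If $\bar q<\infty$, the conditional mean of the same summand given the phases is at least

$$\mathbb P(L_1>1/X_v\mid\text{phases})\ge X_v^{\bar q}\,\inf_{t\ge1}t^{\bar q}\,\mathbb P(L_1>t\mid\varphi_v).$$

The infimum is bounded and almost everywhere positive by Lemma 1. Lemma 3 now gives $\langle P_q\rangle\ge cN^{-\tau_0(\bar q)}$. This establishes $\tilde\tau$.

For $q<q_f$, the value of $\tau$ follows from Theorem 2(a). For $q\ge q_f$, the inequality $P_q\le P_{q'}^{q/q'}$ with $q'\uparrow q_f$ gives the upper bound on $P_q$.

If $\bar q<q_c$, the lower bound follows from Theorem 2(b), and at $q=\bar q$ from monotonicity in $q$. Otherwise $q_f=q_c$. The convex function $q\mapsto\ln P_q$ lies above the extension of its chord between two points $q_1<q_2<q_c$. Letting both points tend to $q_c$ bounds the exponent above by

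$$\tau_0(q_c)+(q-q_c)\tau_0'(q_c)=q\,\tau_0(q_c)/q_c.\qquad∎$$

## III. TAIL OF THE IPR DISTRIBUTION

We now prove Theorem 3. By Lemma 4(c), all negative moments of $W_1$ are finite. Lemma 4(a) and Hölder's inequality then give

$$\mathbb E_{\mathbb Q}\,z_q^x=\mathbb E^*_\pi\big[W_q^xW_1^{1-qx}\big]<\infty,\qquad1<x<x_q^0.\tag{28}$$

So the lower limit in Eq. (12) is at least $x_q^0$. This proves Eq. (12) for $q\le q_*$.

### A. Regime $q<q_*$

Here $\rho=2^{\tau_0(q)-(1-\sigma)q}<1$, and Eq. (16) gives $Y_v\le\rho^{|v|}$. The martingale increment is

$$M_{k+1}-M_k=\sum_{|v|=k}Y_v\xi_v,$$

where the $\xi_v$ are uniformly bounded and, given $\mathcal F_k$, independent and centred. Moreover $\sum_{|v|=k}Y_v^2\le C\rho^kM_k$. Hoeffding's lemma yields

$$\mathbb E^*_\pi\big[e^{tM_{k+1}}\mid\mathcal F_k\big]\le\exp\big[t(1+Ct\rho^k)M_k\big].$$

Choose $t>0$ with $t\prod_k(1+C\rho^k)\le1$. Iteration and Fatou's lemma give $\mathbb E^*_\pi e^{tW_q}\le e$.

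The event $z_q>z$ requires $W_q>\sqrt z$ or $W_1<z^{-1/(2q)}$. By the last bound and Lemma 4(c), its $\mathbb P^*_\pi$-probability is at most $C\exp(-z^c)$. Since $W_1\in L^2$, the Cauchy–Schwarz inequality gives a bound of the same form under $\mathbb Q$.

### B. Regime $q_*<q<q_c$

It remains to bound the tail from below. Put $x=x_q^0$ and $q'=qx$. Then $q'>q_c$ and $\tau_0(q')=x\tau_0(q)$, so

$$\Delta=\tau_0(q)-q\tau_0'(q')=[\tau_0(q')-q'\tau_0'(q')]/x>0.$$

We use the spine change of measure [17]. Keep the weights $Y_v$ with exponent $q$. On pairs consisting of a tree and a marked block $v_k$ of depth $k$, let $\tilde{\mathbb P}$ have density $Y_{v_k}^xf_{q'}(\varphi_{v_k})$ relative to $\mathbb P^*_\pi$ times counting measure. Its marginal on trees is $M_k(q')\mathbb P^*_\pi$.

Let $v_0,\dots,v_k$ be the path to the marked block. The martingale property and Eq. (22) give, for $j\le k$ and small real $t$,

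$$\tilde{\mathbb E}\,Y_{v_j}^t\le C\,2^{j[t\tau_0(q)+\tau_0(q')-\tau_0(q'+qt)]}=C\,2^{j[t\Delta+O(t^2)]}.$$

Fix $0<\epsilon<\Delta$. By Chernoff's bound, with probability tending to one as $k\to\infty$,

$$Y_{v_k}\ge2^{(\Delta-\epsilon)k},\qquad\max_{j\le k}Y_{v_j}\le2^{(\Delta+\epsilon)k}.$$

Condition on the path and on the phases of its blocks and their siblings. The subtrees rooted at these siblings and at $v_k$ then follow $\mathbb P^*$. Siblings have equal weights, so three estimates hold:

- $W_1$ has conditional mean at most $C\sum_jX_{v_j}\le C'$, by Eq. (16).
- $M_k(q')$ has conditional mean at most $C\sum_jY_{v_j}^x$.
- $W_q\ge Y_{v_k}W_q^{(v_k)}$, and Lemma 4(c) applies to the last factor.

By Markov's inequality, for large $k$ the event

$$z_q\ge c\,2^{(\Delta-\epsilon)k},\qquad M_k(q')\le2^{x(\Delta+2\epsilon)k}$$

has $\tilde{\mathbb P}$-probability at least $1/2$. Undoing the change of measure gives

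$$\mathbb P^*_\pi\big(z_q\ge c\,2^{(\Delta-\epsilon)k}\big)\ge\tfrac12\,2^{-x(\Delta+2\epsilon)k}.$$

All negative moments of $W_1$ are finite. Hölder's inequality therefore gives $\mathbb P^*_\pi(A)\le C_\epsilon\,\mathbb Q(A)^{1-\epsilon}$ for every event $A$ and $0<\epsilon<1$. Letting $k\to\infty$ and then $\epsilon\to0$ shows that the upper limit in Eq. (12) is at most $x$. This proves Theorem 3. ∎

### C. Comparison with the tail relation

*Proof of the Corollary.* For $q<q_f$, Theorem 1 turns Eq. (2) into

$$x\,\tau_0(q)=\min\{\tau_0(qx),\ \tau_0(\bar q)\},$$

with $\tau_0(\infty)=\infty$. The right side minus the left is concave in $x$. It vanishes at $x=1$ with positive slope, so there is at most one further root. That root is given by Eq. (13) whenever this expression is finite. Since $\tau_0$ is strictly increasing, the root is smaller than $x_q^0$ exactly when $\bar q<qx_q^0$. With Theorem 3, this proves (a) and (b).

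For (c), we have $2<q_*<q_c$ and $2<\bar q$, so Theorems 2(a) and 3 apply with $x_2^0=\infty$. The root $x_2^{\rm ME}=\tau_0(1+\mu)/\tau_0(2)$ increases continuously from $1$ to $\infty$, by Eq. (8). ∎

The relation also fails when a power-law tail is present. As $\sigma\uparrow1$, we have $1-\sigma=O(\gamma^2)$. Equation (10) then gives $q_*<2<q_c$ and $x_2^0\to3/2$, because $\tilde T(3)/3=\tilde T(2)/2$ and $\tilde T$ is strictly concave. Fix $1<\mu<2$. For $\sigma$ close to one, the tail index of $P_2$ in $\mathsf C_\mu$ is close to the PRBM value $3/2$, while the root of Eq. (2) is strictly smaller.

Random hopping is not needed for the failure. For $\sigma\le2/3$ we have $q_*>3/2$, so Eq. (2) fails in ensemble $\mathsf B$ for every $1<q<3/2$. In the same ensemble $\tau(2)=\frac43\tilde\tau(2)$, and $P_2$ has tail index $3/4$. Thus the inequality $x_2>1$, asserted in Ref. [4] for PRBM at all bandwidths, can be lost by deleting only the shortest bonds.

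One can see where the moment argument of Ref. [4] stops applying. For $x>1$ we have $P_q^x\ge P_{qx}$. The $x$th moment of $N^{\tau(q)}P_q$ therefore does diverge with $N$ once $x>x_q^{\rm ME}$. To infer a tail of the limit law, one must exchange this moment with the limit $N\to\infty$. By Eq. (28), that exchange is invalid for $x_q^{\rm ME}<x<x_q^0$.

Physically, the divergence comes from states trapped on a single cell: a weakly coupled site in $\mathsf C_\mu$, or a nearly degenerate pair in $\mathsf B$. They resemble the anomalously localized states reviewed in Ref. [20]. They fix $\tilde\tau$ above $\bar q$, but their probability vanishes as $N\to\infty$.

## IV. CONCLUSIONS

For the hierarchical Hamiltonians (3), with $0<\sigma<1$ and the stated assumptions on the potential, we have proved the following at every energy and hopping strength.

1. The eigenfunctions are multifractal. For $q>1$, their typical and averaged exponents are given by Eq. (11).

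2. For $1<q<q_f$, the normalized IPR has a nondegenerate limit law. It is independent of the energy, the hopping strength, the potential density and the choice among the three ensembles.

3. This law has no power-law tail for $q\le q_*$. In ensemble $\mathsf A$, that includes the usual IPR $P_2$ for $\sigma<0.599$.

4. The relation $x_q\tau(q)=\tilde\tau(qx_q)$ is false in ensembles $\mathsf B$ and $\mathsf C_\mu$ whenever $1<q<q_f$ and $qx_q^0>\bar q$. In these ensembles its root is only a lower bound on the tail index, and the gap can be infinite.

We have not obtained the limit law at $q=q_f$, or for $q>q_c$ when $q_c\le\bar q$, and we have not treated the level statistics. Whether local trapping spoils Eq. (2) in the same way at a finite-dimensional Anderson transition is not decided by these examples.
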